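# Linear Bottlenecks Are Near-Optimal for Statistically Private Split Inference With a Gaussian Input Layer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Split learning lets a weak client upload an intermediate activation and leave the backbone to a vendor. Systems such as FSLog protect this activation with a light encoder. We ask how much any light client can hide. We study tasks $F(WX)$, where $X\in\mathbb R^d$ is a unit input vector, $W$ is a Gaussian matrix, and $F$ is an arbitrary smooth backbone with normalized gradient. The loss is squared error, the attacker is computationally unbounded and knows the encoder, and the size of a client is the information it holds about $W$. First, for every input law, we lower-bound the tradeoff between error and reconstruction for all randomized encoders of a given size. For inputs uniform on the sphere or the cube, and sizes up to a small multiple of $d^2$, this bound is attained by a cascade that uploads either a noisy linear bottleneck or the raw input. Second, for uniform spherical inputs, we treat protocols with any number of rounds. If a protocol leaks at most a small multiple of $d$ nats and downloads at most a small multiple of $kd$ nats, with $k\ll d$, it is no more accurate than $k$ adaptive linear measurements of $WX$. This bound is also attained. Both characterizations hold up to an arbitrarily small additive error and a factor in size that depends only on that error.**

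***Index Terms*—Computation offloading, information complexity, lifting theorem, privacy protection, split learning.**

## NOMENCLATURE

| | |
|---|---|
| CS | Client server. |
| VS | Vendor server. |
| SL | Split learning. |
| RMS | Root mean square. |

## I. INTRODUCTION

Enterprises that outsource log diagnosis want the vendor to perform the expensive computation without being able to read the logs. Split learning (SL) [2] addresses this by running the first layers on a client server (CS) and the backbone on a vendor server (VS). However, intermediate activations can often be inverted [3], and the usual remedy of a deeper split returns the work to the client [4].

FSLog [1] takes another route. It offloads every Transformer layer and protects the upload with a feature filter and a small stochastic bottleneck. Its experiments report high accuracy and reduced attack success with almost no client computation. This raises a basic question. Can a well-designed light client obtain privacy for any task, or does this work only when the task was narrow to begin with?

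Three challenges stand in the way of an answer.

1) *Task-Dependent Encoders:* An encoder that knows the task can upload the diagnosis alone. A lower bound must therefore use the size of the client, while allowing any architecture and any training method.

2) *Arbitrary Backbones:* One hard example does not tell a designer which tasks can be offloaded privately. This requires a bound that is nearly tight for each backbone.

3) *Interaction:* A client may use secret masks, send decoys, and correct the replies of the vendor over many rounds.

We address these challenges for tasks $F(WX)$ with a Gaussian input layer $W$, a normalized smooth backbone $F$, squared loss, and an unbounded attacker who knows the parameters of the client. Our contributions are as follows.

1) We characterize single uploads. Theorem 1 gives a lower bound for every input law. For uniform inputs on the sphere or the cube and sizes up to a small multiple of $d^2$, Theorem 2 matches it, up to a small additive error and a constant factor in size. The matching scheme uploads a linear bottleneck and adds the raw input on some cases.

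2) We characterize interaction for uniform spherical inputs. Theorem 3 shows that, while leakage stays below a small multiple of $d$, a download of order $kd$ with $k\ll d$ is worth the same as order $k$ adaptive linear measurements of $WX$.

3) We apply both results to a nonlinear layer of width at least $d$ with uniform spherical inputs. A client with $o(d^2)$ nats about the weights and $o(d)$ leakage obtains only the affine part of the task, regardless of the number of rounds.

*Article Organization:* Section II reviews earlier work. Section III gives the model and the main theorems. Section IV studies wide backbones, and Section V concludes.

## II. RELATED WORKS

Earlier results fall into two groups, which Table I compares with this article.

**TABLE I. CLOSEST EARLIER RESULTS**

| Work | Subject | Difference from this article |
|---|---|---|
| [5] | Invertibility of a given noisy encoder | No limit on the best encoder |
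| [6], [7] | Privacy against utility for unrestricted channels | No client size |
| [8] | Encoders that support a rich class of tasks | Encoder not fitted to one task |
| [10] | Communication for $f(Wx)$ over $\mathbb F_2$ | Holder of $x$ sends only $O(k)$ bits |
| [11], [12] | Communication for a correlation or inner product | No general backbone |

### A. Leakage of Intermediate Activations

*1) Attacks and Certificates:* Fan et al. [3] reconstruct prompts from split language models, and Ramesh et al. [4] measure how leakage falls with split depth. Maeng et al. [5] use Fisher information to certify that a given noisy encoder is hard to invert.

*2) Impossibility Results:* The privacy funnel [6] and the least-privilege analysis of Stadler et al. [7] place no limit on the complexity of the encoder. Carlini et al. [8] show that instance encodings supporting a rich class of tasks are vulnerable. Our encoder needs to support only one task and may be fitted to it.

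### B. Lower Bounds From Size and Communication

*1) Parameter Counting:* Bubeck and Sellke [9] derive a law of robustness from parameter counts and concentration. We seek a similarly architecture-free statement for privacy.

*2) Lifting:* The closest result to Theorem 3 is due to Chattopadhyay et al. [10]. They show that protocols for $f(Wx)$ over $\mathbb F_2$, with $kd$ bits from the matrix holder and $k$ bits from the vector holder, correspond to parity decision trees of depth $\Theta(k)$. Their theorem needs no smoothness. Ours concerns real weights and information cost, and lets the vector holder reveal order $d$ nats however small $k$ is. This allowance is what turns the bound into a statement about a constant fraction of the input.

*3) Borrowed Techniques:* We use the Maurey–Pisier interpolation [13] and the control of selection bias by mutual information [14]. We also use the idea, from the Gap-Hamming lower bound [11], of showing that variance survives conditioning on a transcript. The bottleneck is an active subspace [15], and its adaptive version follows the pattern of influence-based regularity lemmas [16].

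In summary, we know of no earlier result that gives the tradeoff among client size, error, and leakage for general backbones.

## III. FRAMEWORK AND THEORETICAL ANALYSIS

### A. Task and Threat Model

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the RMS of a random quantity, and $\nabla$ for the Jacobian. Information is measured in nats, and all spaces are standard Borel.

The input $X$ is a random unit vector in $\mathbb R^d$ with law $\mu$, such as the normalized features of a log window. The desired output is $F(WX)\in\mathbb R^C$, such as a vector of root-cause scores.

*Assumption 1 (Gaussian Input Layer):* The matrix $W\in\mathbb R^{m\times d}$ has independent $N(0,1)$ entries and is independent of $X$. Thus $Y=WX\sim N(0,I_m)$.

*Assumption 2 (Normalized Backbone):* The fixed map $F:\mathbb R^m\to\mathbb R^C$ is continuously differentiable, $\nabla F$ grows at most polynomially, and $\mathbb E|\nabla F(Y)|^4\le1$.

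Some uncertainty about the task is necessary, since a fixed task could be built into the client. The backbone may have any depth and is known to both parties. Set
$$\Gamma=\mathbb E[\nabla F(Y)^\top\nabla F(Y)],\qquad d_*=\big(\mathbb E\langle X_1,X_2\rangle^4\big)^{-1/2},\tag{1}$$
where $X_1,X_2$ are independent with law $\mu$. Then $\operatorname{tr}\Gamma\le1$. We call $d_*$ the effective dimension. The uniform laws on the sphere and on the cube $\{\pm d^{-1/2}\}^d$ have $d_*\ge d/\sqrt3$.

*Definition 1 (One-Shot Scheme):* The CS holds parameters $M$, produced from $W$ by any randomized procedure independent of $X$. Its size is $p=I(W;M)$. It uploads $Z$, drawn from any channel with input $(X,M)$. Its error and leakage are
$$\mathrm{Err}=\mathbb E\big|F(WX)-\mathbb E[F(WX)\mid Z,W,M]\big|^2,\qquad \mathrm{Leak}=\sup_{\hat X}\mathbb E|\langle X,\hat X\rangle|,\tag{2}$$
where $\hat X$ ranges over unit vectors computed, possibly at random, from $(Z,W,M)$.

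An encoder stored in $b$ bits has $p\le b\ln2$. The definition covers filters, dropout, and client-side Transformer layers. It also covers a client-side head that sees only the reply of the VS.

*Definition 2 (Interactive Protocol):* The CS holds $X$ and the VS holds $W$. They exchange finitely many messages of any length and may use private coins. The transcript $\Pi$ includes any shared randomness, and the client parameters count as a first message from the VS. The download, exposure, and error are
$$p=I(W;\Pi\mid X),\qquad L=I(X;\Pi\mid W),\qquad \mathrm{Err}=\min_h\mathbb E|F(WX)-h(X,\Pi)|^2.\tag{3}$$

We use the standard rectangle property: independent inputs remain conditionally independent given the transcript of any protocol.

We also use the following Gaussian facts [17]. Let $g=\sum_lg_l$ and $g'=\sum_lg'_l$ be Hermite expansions of vector-valued functions, and let $Y,Y'$ be standard Gaussian vectors with correlation $\rho$. Then
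$$\mathbb E\langle g(Y),g'(Y')\rangle=\sum_l\rho^l\,\mathbb E\langle g_l,g'_l\rangle,\qquad \mathbb E|\nabla g|^2=\sum_ll\,\mathbb E|g_l|^2.\tag{4}$$
Since $1-\rho^l\le l(1-\rho)$, it follows that
$$\mathbb E|g(Y)-g(Y')|^2\le2(1-\rho)\,\mathbb E|\nabla g|^2.\tag{5}$$
If $g$ is a polynomial of degree at most $r$, hypercontractivity gives
$$\mathbb E|g|^4\le9^r(\mathbb E|g|^2)^2.\tag{6}$$

### B. Decoupling the Weights From the Client

Both lower bounds replace the true weights by weights that the client has never seen. We first bound the cost of this replacement.

*Definition 3 (Admissible Weights):* Fix random variables $\xi,\Pi$ and a finite budget $p$. A standard Gaussian vector $B$ is *admissible* if it is independent of $\xi$, conditionally independent of $\xi$ given $\Pi$, and satisfies $I(B;\Pi)\le p$. A *fresh* copy $\tilde B$ is independent of all other variables.

Let $\mu_t$ be the law of $\xi$ given $\Pi=t$. Let $\Phi(\xi,b)$ be vector-valued and continuously differentiable in $b$, with Jacobian $J$. Assume $|\Phi|+|J|\le K(\xi)(1+|b|)^n$ for some $n$, where $K(\xi)$ has all moments. Define
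$$\Sigma_t(b)=\int J(\xi,b)^\top J(\xi,b)\,d\mu_t(\xi).$$

*Lemma 1 (Decoupling):* Let $\Psi_t$ be a measurable family of 1-Lipschitz functionals on $L^2(\mu_t)$ with $\|\Psi_\Pi(0)\|_2<\infty$. Put $\psi_t(b)=\Psi_t(\Phi(\cdot,b))$. For admissible $B$,
$$\big|\,\|\psi_\Pi(B)\|_2-\|\psi_\Pi(\tilde B)\|_2\big|\le\frac\pi2\sup_{B^*,S}\big(\mathbb E\operatorname{tr}[\Sigma_\Pi(B^*)S]\big)^{1/2}.\tag{7}$$
The supremum is over admissible $B^*$ and random matrices $0\preceq S\preceq I$ with $\mathbb E|S|^2\le4p$.

*Proof:* Put $B_\theta=B\cos\theta+\tilde B\sin\theta$ and $B'_\theta=-B\sin\theta+\tilde B\cos\theta$. The variables $\xi,B_\theta,B'_\theta$ are independent, and $B_\theta$ is admissible. Given $(\Pi,B_\theta,B'_\theta)$, the law of $\xi$ is $\mu_\Pi$.

*Step 1 (Interpolation):* The function $\psi_t$ is locally Lipschitz, hence differentiable almost everywhere. At such points,
$$|\langle\nabla\psi_t(b),u\rangle|\le(u^\top\Sigma_t(b)u)^{1/2}\quad\text{for all }u.$$
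Because $p<\infty$, the law of $B_\theta$ given $\Pi$ has a density. Let $\beta$ and $\Lambda$ be the mean and covariance of $B'_\theta$ given $(\Pi,B_\theta)$, and write $\Sigma=\Sigma_\Pi(B_\theta)$. By Fubini's theorem, $U(\theta)=\mathbb E\psi_\Pi(B_\theta)^2$ is absolutely continuous, and
$$|U'(\theta)|=2\big|\mathbb E[\psi_\Pi(B_\theta)\langle\nabla\psi_\Pi(B_\theta),\beta\rangle]\big|\le2\sqrt{U(\theta)}\,\big(\mathbb E\,\beta^\top\Sigma\beta\big)^{1/2}.\tag{8}$$

*Step 2 (Variance Identity):* We compute $\mathbb E|J(\xi,B_\theta)B'_\theta|^2$ in two ways. Unconditional independence gives $\mathbb E\operatorname{tr}\Sigma$. Conditioning on $(\Pi,B_\theta)$ gives $\mathbb E\,\beta^\top\Sigma\beta+\mathbb E\operatorname{tr}(\Sigma\Lambda)$. With $S$ the positive part of $I-\Lambda$, we obtain
$$\mathbb E\,\beta^\top\Sigma\beta=\mathbb E\operatorname{tr}[\Sigma(I-\Lambda)]\le\mathbb E\operatorname{tr}(\Sigma S).\tag{9}$$

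*Step 3 (Information Budget):* A law whose covariance has eigenvalues $c_i$ has relative entropy at least
$$\tfrac12\sum_i(c_i-1-\ln c_i)\ge\tfrac14\sum_i(1-c_i)_+^2$$
with respect to the standard Gaussian. Hence
$$\tfrac14\mathbb E|S|^2\le I(B'_\theta;\Pi\mid B_\theta)\le I(B,\tilde B;\Pi)\le p.$$
Substituting (9) into (8) and integrating over $[0,\pi/2]$ proves (7). ∎

The right side of (7) is small when $\Sigma$ is spread over many directions. The next lemma shows that only pairwise overlaps of the data are needed to establish this.

*Lemma 2 (Spread of the Tangent Kernel):* Let $g$ be a matrix-valued function on $\mathbb R^m$ with $\mathbb E|g(Y)|^4<\infty$. Put $H=g^\top g$ and $\Sigma(W)=\int H(Wx)\otimes xx^\top d\mu(x)$. Then
$$\mathbb E|\Sigma(W)|^2\le\frac{2\,|\mathbb EH(Y)|^2}{d_*}+\frac{2\,\mathbb E|g(Y)|^4}{d_*^2}.\tag{10}$$

*Proof:* Let $\chi(\rho)=\mathbb E\operatorname{tr}[H(Y)H(Y')]$ for Gaussians with correlation $\rho$. The left side of (10) equals $\mathbb E[\rho^2\chi(\rho)]$ with $\rho=\langle X_1,X_2\rangle$.

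By (4), $\chi(\rho)=\sum_lc_l\rho^l$, where $c_l\ge0$, $c_0=|\mathbb EH|^2$, and $\sum_lc_l=\mathbb E|H|^2\le\mathbb E|g|^4$. Since $H\succeq0$, we have $\chi\ge0$ on $[-1,1]$. Therefore
$$\chi(\rho)\le\chi(\rho)+\chi(-\rho)\le2c_0+2\rho^2\,\mathbb E|g|^4.$$
Finally, $\mathbb E\rho^4=d_*^{-2}$ and $\mathbb E\rho^2\le d_*^{-1}$. ∎

### C. Optimal One-Shot Encoding

Let $[V,V_\perp]$ be an orthogonal $m\times m$ matrix in which $V$ has $k$ columns. The bottleneck $V^\top WX$ leaves the residual variance
$$v(y)=\mathbb E\big[\,|F(Y)-\bar F(y)|^2\mid V^\top Y=y\big],\qquad \bar F(y)=\mathbb E[F(Y)\mid V^\top Y=y].$$

*Definition 4 (Cascade Curve):* A cascade uploads the bottleneck value $y$ and adds the raw input with probability $\phi(y)$. Its best error, when a fraction at most $\ell$ of the inputs is disclosed, is
$$R_V(\ell)=\inf\big\{\mathbb E[(1-\phi(y))v(y)]:\ 0\le\phi\le1,\ \mathbb E\phi(y)\le\ell\big\},\qquad y\sim N(0,I_k).\tag{11}$$

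*Theorem 1 (Lower Bound for All Encoders):* Let Assumptions 1 and 2 hold, and let $\mu$ be any law on the unit sphere. Put $\tau=\max\{\|V_\perp^\top\Gamma V_\perp\|_{\rm op},\,1/d_*\}$. Every one-shot scheme of size $p$ satisfies
$$\sqrt{\mathrm{Err}}\ \ge\ \sqrt{R_V(\mathrm{Leak})}-\pi\Big(\frac{p\,\tau}{d_*}\Big)^{1/4}.\tag{12}$$
If $V$ consists of the top $k$ eigenvectors of $\Gamma$ and $k+1\le d_*$, then $\tau\le1/(k+1)$.

*Proof:* The last claim follows from $\operatorname{tr}\Gamma\le1$. For (12), put $A=V^\top W$ and $B=V_\perp^\top W$. Let $X'$ be drawn from the posterior of $X$ given $(Z,M)$, independently of everything else, and put $\rho=\langle X,X'\rangle$. Drawing $X'$ is a valid attack, so $\mathbb E|\rho|\le\mathrm{Leak}$.

*Step 1 (Replacing the Remaining Weights):* Apply Lemma 1 with $\xi=(X,A)$, $\Pi=(M,A)$, and $\Phi(\xi,b)=F(VAX+V_\perp bX)$. The matrix $B$ is admissible, because $X$ is independent of $(W,M)$ and $I(B;M\mid A)\le p$. Take
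$$\Psi_\Pi(f)^2=\mathbb E\big[\,|f(X)-\mathbb E[f(X)\mid Z,\Pi]|^2\mid\Pi\big]=\tfrac12\mathbb E\big[\,|f(X)-f(X')|^2\mid\Pi\big].$$
This seminorm is bounded by the $L^2(\mu)$ norm, so it is 1-Lipschitz. Moreover, $\|\psi_\Pi(B)\|_2^2=\mathrm{Err}$.

For any admissible $B^*$, the matrix $VA+V_\perp B^*$ is standard Gaussian. Lemma 2 with $g=\nabla F\,V_\perp$ therefore gives $\mathbb E|\Sigma_\Pi(B^*)|^2\le4\tau/d_*$. By the Cauchy–Schwarz inequality, the expected trace in (7) is at most $4(p\tau/d_*)^{1/2}$. Thus
$$\sqrt{\mathrm{Err}}\ge\|\psi_\Pi(\tilde B)\|_2-\pi(p\tau/d_*)^{1/4}.\tag{13}$$

*Step 2 (Error With Fresh Weights):* Condition on $(A,X,X')$, and write $v=v(AX)$ and $v'=v(AX')$. The vectors $\tilde BX$ and $\tilde BX'$ are standard Gaussian with correlation $\rho$. By (4), the centered parts of the two outputs have expected inner product at most $|\rho|\sqrt{vv'}$. Their expected squared distance is therefore at least
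$$v+v'-2|\rho|\sqrt{vv'}\ge(1-|\rho|)(v+v').$$
Since $X$ and $X'$ are exchangeable given $\Pi$,
$$\|\psi_\Pi(\tilde B)\|_2^2\ge\mathbb E[(1-|\rho|)\,v(AX)].\tag{14}$$

*Step 3 (Identifying a Cascade):* Put $\phi(y)=\mathbb E[\,|\rho|\mid AX=y]$. Then $0\le\phi\le1$ and $\mathbb E\phi\le\mathrm{Leak}$, so the right side of (14) is at least $R_V(\mathrm{Leak})$. Together with (13), this proves (12). ∎

*Theorem 2 (Attaining the Cascade Curve):* Let Assumptions 1 and 2 hold, and let $\mu$ be uniform on the sphere or the cube. For every $V$, $\ell\in[0,1]$, and $\eta\in(0,1)$, a cascade with a noisy bottleneck satisfies
$$p\le kd\ln\frac3\eta,\qquad \sqrt{\mathrm{Err}}\le\sqrt{R_V(\ell)}+\eta,\qquad \mathrm{Leak}\le\ell+\sqrt{\frac{2(k+1)\ln(3/\eta)}d}.\tag{15}$$

*Proof:* Choose $s>0$ with $1-s^2=\eta^2/8$. With independent standard Gaussian noises $\Xi$ and $\nu$, set
$$M=sV^\top W+\sqrt{1-s^2}\,\Xi,\qquad y=sMX+\sqrt{1-s^2}\,\nu.$$
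Each scalar Gaussian channel here has capacity $\frac12\ln(8/\eta^2)\le\ln(3/\eta)$. This bounds $p$ and gives $I(X;y\mid W,M)\le k\ln(3/\eta)$.

Choose $\phi$ in (11) with RMS error within $\eta/2$ of the infimum. The CS uploads $y$ and adds $X$ with probability $\phi(y)$. When $X$ is withheld, the VS outputs $\bar F(y)$. The vector $Y'=Vy+V_\perp V_\perp^\top Y$ is standard Gaussian. Applying (5) in the first $k$ coordinates gives $\|F(Y)-F(Y')\|_2\le\eta/2$. The triangle inequality proves the error bound.

Disclosed inputs contribute at most $\ell$ to the leakage. On the other inputs, the attack equals some $\hat X$ computed from $(y,W,M)$. Both input laws satisfy $\mathbb Ee^{t\langle u,X\rangle}\le e^{t^2/(2d)}$ for unit $u$. The Donsker–Varadhan inequality gives, for every $t>0$,
$$t\,\mathbb E|\langle X,\hat X\rangle|\le k\ln(3/\eta)+\ln2+t^2/(2d).$$
Optimizing over $t$ proves the leakage bound. ∎

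*Corollary 1 (Cascades Are Near-Optimal):* For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, with the following property. In the setting of Theorem 2, every one-shot scheme with $p+d\le cd^2$ is matched by a cascade of size $O(\eta^{-4}\ln(3/\eta)\,p)$. The RMS error increases by at most $2\eta$ and the leakage by at most $\eta$.

*Proof:* Apply Theorems 1 and 2 to the top $k=\min\{m,\lfloor\pi^4p/(\eta^4d_*)\rfloor\}$ eigenvectors of $\Gamma$, with $\ell=\mathrm{Leak}$. For small $c$, the last terms in (12) and (15) are at most $\eta$. ∎

### D. Optimal Interactive Offloading

With interaction, the VS can choose each bottleneck direction after seeing the earlier measurements. We show that this is essentially the only benefit at low exposure.

*Definition 5 (Adaptive Bottleneck):* An adaptive bottleneck of width $k$ observes $\langle q_1,Y\rangle,\dots,\langle q_k,Y\rangle$, where each $q_i$ may depend on the earlier answers, and then estimates $F(Y)$. Let $e_k(F)$ be the infimum of its RMS error. For $k\le m$, the directions may be taken orthonormal. Thus $e_0(F)=\|F(Y)-\mathbb EF(Y)\|_2$, and $e_k(F)=0$ for $k\ge m$.

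The proof of Theorem 1 does not apply directly. The posterior of $X$ now depends on the weights through the transcript, so Lemma 2 cannot be used on it. The next lemma overcomes this by applying Lemma 1 to each derivative of the task in turn.

*Lemma 3 (Interactive Decoupling):* Let $f$ be a polynomial map of degree at most $r$. Let $a$ and $\lambda$ be the trace and largest eigenvalue of the Gaussian mean of $\nabla f^\top\nabla f$. Let $X$ be any random unit vector, and let the Gaussian matrix $B$ be admissible for $(X,\Pi)$ with budget $p$. Suppose that a random unit vector $X^\circ$ is independent of $\Pi$, has effective dimension at least $d_\circ$, and satisfies $\mathbb E|X-X^\circ|^2\le\omega$. Then, for every $h$,
$$\|f(BX)-h(X,\Pi)\|_2\ge e_0(f)-C_r\delta,\qquad \delta=\sqrt{a\omega}+\Big(\frac{p\lambda a}{d_\circ}+\frac{pa^2}{d_\circ^2}\Big)^{1/4},\tag{16}$$
where $C_r$ depends only on $r$.

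The proof is given in the Appendix.

*Theorem 3 (Private Protocols Reduce to Adaptive Bottlenecks):* For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, such that the following holds. Let Assumptions 1 and 2 hold, let $\mu$ be uniform on the sphere, and let $k\ge0$ be an integer.

a) If $k+1\le cd$, then every protocol with $L\le cd$ and $p\le c(k+1)d$ satisfies
$$\sqrt{\mathrm{Err}}\ge e_k(F)-\eta.\tag{17}$$
If also $\|\Gamma\|_{\rm op}\le1/(k+1)$, then $\sqrt{\mathrm{Err}}\ge e_0(F)-\eta$.

b) Some protocol has $L\le k\ln(3/\eta)$, $p\le kd\ln(3/\eta)$, and $\sqrt{\mathrm{Err}}\le e_k(F)+\eta$.

*Proof:* Steps 1–4 prove a), and Step 5 proves b). We take $c\le1/4$.

*Step 1 (Greedy Bottleneck):* Let $P$ be the Hermite truncation of $F$ at degree $r=\lceil16/\eta^2\rceil$. By (4) and (6),
$$\|F-P\|_2\le\eta/4,\qquad \mathbb E|\nabla P|^2\le1,\qquad \mathbb E|\nabla P|^4\le9^r.$$
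For (17), we may assume $k<m$. After $j$ queries, let $\mathcal F_j$ be generated by the answers, and let $Q_j$ project onto the orthogonal complement of $q_1,\dots,q_j$. Let $a_j$ and $\lambda_j$ be the trace and largest eigenvalue of
$$Q_j\,\mathbb E[\nabla P(Y)^\top\nabla P(Y)\mid\mathcal F_j]\,Q_j.$$
Choose $q_{j+1}$ to be a top unit eigenvector in the range of $Q_j$.

We have $a_j\le\mathbb E[\,|\nabla P|^2\mid\mathcal F_j]$. Orthonormality and Doob's $L^2$ inequality give
$$\sum_{j=0}^k\mathbb E[a_j\lambda_j]=\mathbb E\sum_{j=0}^ka_j|\nabla P(Y)q_{j+1}|^2\le\mathbb E\big[|\nabla P|^2\max_ja_j\big]\le2\cdot9^r.$$
Hence some deterministic $j\le k$ satisfies
$$\mathbb E[a_j\lambda_j]\le\frac{2\cdot9^r}{k+1},\qquad \mathbb Ea_j^2\le9^r.\tag{18}$$
If $\|\Gamma\|_{\rm op}\le1/(k+1)$, then (18) holds with $j=0$, because each directional derivative of $P$ is a Hermite truncation of that of $F$. We choose $j=0$ in that case. Both claims in a) follow once we show $\sqrt{\mathrm{Err}}\ge e_j(F)-\eta$.

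*Step 2 (Revealing the Greedy Measurements):* For the analysis, precede the protocol by $j$ rounds in which the VS sends $W^\top q_i$ and the CS returns $\langle W^\top q_i,X\rangle$. Call this transcript $T$. The rectangle property applies to both $T$ and $(T,\Pi)$, and $T$ is a function of $(X,W)$. The chain rule therefore gives
$$I(X;\Pi\mid T)=I(X;\Pi\mid T,W)\le L,\qquad I(W;\Pi\mid T)=I(W;\Pi\mid T,X)\le p.\tag{19}$$

Each $q_i$ is determined by the past and is orthogonal to the earlier directions. By induction, the vectors $W^\top q_i$ form the rows of a standard Gaussian $j\times d$ matrix $A$ independent of $X$. Let $B$ be the remaining part of $W$, written in an orthonormal basis of the range of $Q_j$. Given $(X,T)$, the matrix $B$ is standard Gaussian.

Given $T$, we can thus write $P(WX)=f_T(BX)$. The polynomial $f_T$ has degree at most $r$ and parameters $a=a_j$ and $\lambda=\lambda_j$. By (19), $B$ is admissible under the conditional law, with a budget $p_T$ satisfying $\mathbb Ep_T\le p$.

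*Step 3 (Coupling the Input):* Let $u$ be the projection of $X$ onto the row space of $A$. It is determined by $T$, and $\mathbb E|u|^2=j/d$. Given $T$,
$$X=u+\sqrt{1-|u|^2}\,\Theta,$$
where $\Theta$ is uniform on the unit sphere of $\ker A$. Also, $|X-\Theta|^2\le2|u|^2$.

We use the transportation inequality on the unit sphere of $\mathbb R^n$, $n\ge3$ [18]. It states that a law with relative entropy $H$ with respect to the uniform law can be coupled to it with mean squared distance at most $2H/(n-2)$.

Apply this to the law of $\Theta$ given $(T,\Pi)$, with $n-2=d-j-2\ge d/2$. We obtain $X^\circ$ that, given $T$, is uniform on the same sphere and independent of $\Pi$. Its effective dimension is at least $d/4$. The quantity $\omega_T=\mathbb E[\,|X-X^\circ|^2\mid T]$ is at most 4, and (19) gives
$$\mathbb E\omega_T\le\frac{4k}d+\frac{8L}d\le12c.\tag{20}$$

*Step 4 (Averaging):* Apply Lemma 3 conditionally on $T$, with $d_\circ=d/4$. The Cauchy–Schwarz inequality, (18), and (20) give
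$$\mathbb E\delta_T^2\le2\cdot3^r\sqrt{4\,\mathbb E\omega_T}+2\cdot3^r\Big(\frac{8p}{(k+1)d}+\frac{16p}{d^2}\Big)^{1/2}\le21\cdot3^r\sqrt c.$$
The greedy bottleneck estimates $P(Y)$ with RMS error $\|e_0(f_T)\|_2$, so this error is at least $e_j(F)-\eta/4$. Minkowski's inequality applied to (16) now yields
$$\sqrt{\mathrm{Err}}\ge\|e_0(f_T)\|_2-C_r\|\delta_T\|_2-\frac\eta4\ge e_j(F)-\frac\eta2-C_r\big(21\cdot3^r\sqrt c\big)^{1/2}.$$
A sufficiently small $c$, depending only on $\eta$, proves a).

*Step 5 (Matching Protocol):* We may assume $k\le m$. Fix an adaptive bottleneck with orthonormal directions and error at most $e_k(F)+\eta/2$, and let $1-s^2=\eta^2/8$. The VS privately draws a standard Gaussian matrix $\Xi$, and the CS privately draws $\nu\sim N(0,I_m)$. Put
$$W'=sW+\sqrt{1-s^2}\,\Xi,\qquad Y'=sW'X+\sqrt{1-s^2}\,\nu.$$
In round $i$, the VS sends $W'^\top q_i$ and the CS returns $\langle q_i,Y'\rangle$. The parties thereby run the bottleneck on $Y'$, which is standard Gaussian and has correlation $s^2$ with $Y$. By (5), the RMS error increases by at most $\eta/2$.

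By orthogonality, each round uses fresh noise and inputs of unit average power. It makes $d$ uses of a Gaussian channel toward the CS and one toward the VS, each of capacity at most $\ln(3/\eta)$. The chain rule gives the bounds on $p$ and $L$. ∎

*Remark 1 (The Exposure Threshold Has the Right Order):* For scalar $F$, the CS can send the nearest point $\hat x$ of an $\eta$-net of the sphere. The VS returns $F(W\hat x)$ with Gaussian noise of variance $\eta^2$. Then $L\le d\ln(3/\eta)$ and $p\le\frac12\ln(1+\eta^{-2})$, while (5) gives $\mathrm{Err}\le2\eta^2$. Every such task is therefore easy once the exposure is a sufficiently large multiple of $d$.

## IV. CASE STUDY

### A. Wide Backbones

For scalar $F$, let $u=\mathbb E\nabla F(Y)$, and let $F_{\rm nl}(y)=F(y)-\mathbb EF(Y)-\langle u,y\rangle$ be the nonlinear part of the task. Define its magnitude and width by
$$\sigma=\|F_{\rm nl}(Y)\|_2,\qquad m_*=1/\|\operatorname{Cov}(\nabla F(Y))\|_{\rm op}.$$

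*Corollary 2 (Wide Tasks Cannot Be Offloaded Privately):* Let Assumptions 1 and 2 hold.

a) For every input law and every one-shot scheme,
$$\sqrt{\mathrm{Err}}\ge\sigma\sqrt{1-\mathrm{Leak}}-\frac2{\sqrt{m_*}}-\pi\Big(\frac p{d_*\min\{m_*,d_*\}}\Big)^{1/4}.\tag{21}$$

b) Consider a sequence of instances with uniform spherical inputs and $\min\{m_*,d\}\to\infty$. Protocols with $L=o(d)$ and $p=o(d\min\{m_*,d\})$ satisfy $\mathrm{Err}\ge\sigma^2-o(1)$.

*Proof:* For a), let $V$ be a unit vector whose span contains $u$. Then $\|V_\perp^\top\Gamma V_\perp\|_{\rm op}\le1/m_*$, and $v(y)$ is the conditional variance of $F_{\rm nl}$. Put $F_0=\mathbb E[F_{\rm nl}\mid V_\perp^\top Y]$. The Gaussian Poincaré inequality in direction $V$ gives $\|F_{\rm nl}-F_0\|_2\le m_*^{-1/2}$. Since $F_0$ is centered and independent of $V^\top Y$, it follows that $\|\sqrt v-\sigma\|_2\le2m_*^{-1/2}$. Hence $\sqrt{R_V(\ell)}\ge\sigma\sqrt{1-\ell}-2m_*^{-1/2}$, and Theorem 1 gives (21).

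For b), fix $\eta$ and let the VS also send $W^\top u+\eta\zeta$, where $\zeta\sim N(0,I_d)$ is fresh. This adds at most $\frac d2\ln(1+\eta^{-2})$ to $p$ and nothing to $L$. The CS can now estimate $F_{\rm nl}$ with RMS error at most $\sqrt{\mathrm{Err}}+\eta$. The map $F_{\rm nl}/2$ satisfies Assumption 2. The second claim of Theorem 3 a), with $k+1=\lfloor\min\{m_*,cd\}\rfloor$, eventually gives $\sqrt{\mathrm{Err}}\ge\sigma-3\eta$. Since $\eta$ is arbitrary, b) follows. ∎

*Example 1:* Let $F(y)=m^{-1/2}\sum_{i=1}^m\varphi(y_i)$, where $\varphi$ is continuously differentiable, not affine, and satisfies $|\varphi'|\le1$. Then $m_*\ge m$, and $\sigma>0$ does not depend on $m$. Take $m\ge d$ and uniform spherical inputs.

If a one-shot client of size $o(d^2)$ achieves vanishing error, (21) forces $\mathrm{Leak}\to1$. The VS can then reconstruct the input up to sign. If an interactive client with download $o(d^2)$ leaks $o(d)$ nats, it does asymptotically no better than the best affine approximation of $F$.

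### B. Implications for FSLog

The inference path of FSLog is a one-shot scheme, and its experiments find a latent dimension of eight sufficient [1]. Our results suggest attributing this success to the narrowness of the diagnostic task. Within our model, a more elaborate encoder cannot do substantially better than a cascade with a proportionally wider linear bottleneck.

This comparison is qualitative. The theorems assume a dense Gaussian input layer, whereas FSLog uses trained weights shared across tokens. Our constants are also too large for numerical predictions at its scale.

## V. CONCLUSION AND FUTURE PROSPECTS

For normalized backbones behind a Gaussian input layer and uniform spherical inputs, statistically private offloading by a small client is no stronger than a linear bottleneck, up to constants and a small additive error. Single uploads reduce to a cascade, and interactive protocols with low exposure reduce to adaptive linear measurements. The one-shot lower bound holds for every input law.

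The results do not cover computational privacy, as in homomorphic encryption [19], or precomputed one-time secrets hidden from the vendor, as in Slalom [20]. Open directions include input layers shared across tokens, an interactive theorem for general input laws, and polynomial dependence on $\eta$ in Theorem 3.

## APPENDIX
## PROOF OF LEMMA 3

*Proof:* Let $G_i$ be the array of $i$th partial derivatives of $f$. We view $G_{i+1}$ as the Jacobian matrix of $G_i$. Define
$$\Delta_i=\sup\big|\,\|\Psi_\Pi(G_i(B^*\,\cdot))\|_2-\|\Psi_\Pi(G_i(\tilde B\,\cdot))\|_2\big|,$$
where the supremum is over all admissible $B^*$ and all families $\Psi$ allowed in Lemma 1. Since $G_r$ is constant, $\Delta_r=0$. Fix $i<r$.

*Step 1 (Moments):* For every vector $u$, applying (4) repeatedly to $\partial_uf$ gives $\mathbb E|G_{i+1}u|^2\le r^i\,\mathbb E|\partial_uf|^2$. Together with (6), this yields
$$\mathbb E|G_{i+1}|^2\le r^ia,\qquad \big|\mathbb E[G_{i+1}^\top G_{i+1}]\big|^2\le r^{2i}\lambda a,\qquad \mathbb E|G_{i+1}|^4\le9^rr^{2i}a^2.\tag{22}$$

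*Step 2 (Passing to the Next Derivative):* For a matrix-valued function $g$ on the sphere, put $J_g(x)=g(x)\otimes x^\top$, so that $|J_g(x)|=|g(x)|$. The Jacobian of $b\mapsto G_i(bx)$ is $J_g(x)$ with $g=G_{i+1}(b\,\cdot)$. For $\alpha>0$, define
$$N_t(g)=\sup_{0\preceq S\preceq I}\Big\{\|J_gS^{1/2}\|_{L^2(\mu_t)}-\alpha|S|\Big\}.$$
This functional is nonnegative, is 1-Lipschitz on $L^2(\mu_t)$, and vanishes at zero. For any $B^*$ and $S$ appearing in (7),
$$\big(\mathbb E\operatorname{tr}[\Sigma_\Pi(B^*)S]\big)^{1/2}\le\|N_\Pi(G_{i+1}(B^*\,\cdot))\|_2+2\alpha\sqrt p.$$
The family $N$ is allowed in the definition of $\Delta_{i+1}$. Lemma 1 therefore gives
$$\Delta_i\le\frac\pi2\Big(\Delta_{i+1}+\|N_\Pi(G_{i+1}(\tilde B\,\cdot))\|_2+2\alpha\sqrt p\Big).\tag{23}$$

*Step 3 (Fresh Weights):* Let $g=G_{i+1}(\tilde B\,\cdot)$, with $\tilde B$ independent of $(X,X^\circ,\Pi)$. For unit vectors $x,x'$ with inner product $\rho$, (4) and (22) give
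$$\mathbb E|J_g(x)-J_g(x')|^2=2\sum_{l<r}(1-\rho^{l+1})\,\mathbb E|(G_{i+1})_l|^2\le r^{i+1}a\,|x-x'|^2.\tag{24}$$
Put $\Sigma^\circ=\mathbb E[J_g(X^\circ)^\top J_g(X^\circ)\mid\Pi,\tilde B]$. Because $X^\circ$ is independent of $\Pi$, this is the matrix of Lemma 2 for the law of $X^\circ$. By (22),
$$\mathbb E|\Sigma^\circ|^2\le\kappa^2:=2r^{2i}\big(\lambda a/d_\circ+9^ra^2/d_\circ^2\big).$$
For every $S$ in the definition of $N_t$,
$$\sqrt{\operatorname{tr}(\Sigma^\circ S)}-\alpha|S|\le\sqrt{|\Sigma^\circ|\,|S|}-\alpha|S|\le\frac{|\Sigma^\circ|}{4\alpha}.$$
Replacing $X$ by $X^\circ$ with the triangle inequality, and then using (24), gives
$$\|N_\Pi(g)\|_2\le\sqrt{r^{i+1}a\omega}+\frac\kappa{4\alpha}.\tag{25}$$

*Step 4 (Induction):* Substitute (25) into (23) and take the infimum over $\alpha$. We obtain
$$\Delta_i\le\frac\pi2\Big(\Delta_{i+1}+\sqrt{r^{i+1}a\omega}+\sqrt2\,(p\kappa^2)^{1/4}\Big).$$
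Starting from $\Delta_r=0$, this gives $\Delta_0\le C_r\delta$.

We may assume that $h(X,\Pi)$ is square-integrable. Take $\Psi_t(g)=\|g-h(\cdot,t)\|_{L^2(\mu_t)}$. The vector $\tilde BX$ is standard Gaussian and independent of $(X,\Pi)$, so $\|f(\tilde BX)-h(X,\Pi)\|_2\ge e_0(f)$. The bound on $\Delta_0$ now proves (16). ∎

## REFERENCES

[1] The FSLog article on federated split learning for syslog fault diagnosis, *IEEE Internet Things J.*, 2026. Code: github.com/IoT1220/FSLog.

[2] P. Vepakomma, O. Gupta, T. Swedish, and R. Raskar, "Split learning for health: Distributed deep learning without sharing raw patient data," arXiv:1812.00564, 2018.

[3] M. Fan, Y. Liu, F. Wang, and C. Chen, "What does the server see? Understanding privacy leakage from large language models in split inference," arXiv:2605.23158, 2026.

[4] H. Ramesh, S. Murugaiyan, and J. Dass, "Unveiling the depth-performance dilemma in split-federated fine-tuning of LLMs," arXiv:2608.22188, 2026.

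[5] K. Maeng, C. Guo, S. Kariyappa, and G. E. Suh, "Bounding the invertibility of privacy-preserving instance encoding using Fisher information," in *Proc. NeurIPS*, 2023.

[6] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," in *Proc. IEEE ITW*, 2014.

[7] T. Stadler, B. Kulynych, M. Gastpar, N. Papernot, and C. Troncoso, "The fundamental limits of least-privilege learning," in *Proc. ICML*, 2024.

[8] N. Carlini et al., "Is private learning possible with instance encoding?" in *Proc. IEEE S&P*, 2021.

[9] S. Bubeck and M. Sellke, "A universal law of robustness via isoperimetry," in *Proc. NeurIPS*, 2021.

[10] A. Chattopadhyay, M. Koucký, B. Loff, and S. Mukhopadhyay, "Simulation beats richness: New data-structure lower bounds," in *Proc. STOC*, 2018.

[11] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

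[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[15] P. G. Constantine, E. Dow, and Q. Wang, "Active subspace methods in theory and practice: Applications to kriging surfaces," *SIAM J. Sci. Comput.*, 2014.

[16] I. Diakonikolas, R. A. Servedio, L.-Y. Tan, and A. Wan, "A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions," in *Proc. CCC*, 2010.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014, chs. 9 and 11.

[18] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

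[19] C. Gentry, "Fully homomorphic encryption using ideal lattices," in *Proc. STOC*, 2009.

[20] F. Tramèr and D. Boneh, "Slalom: Fast, verifiable and private execution of neural networks in trusted hardware," in *Proc. ICLR*, 2019.
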